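\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\QSTAB}{\mathrm{QSTAB}}
\newcommand{\THB}{\mathrm{TH}}

\title{Spacetime games realize every exclusivity graph as a Bell test\\ in three dimensions of space, but not in two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spacetime games with perfect information in which observers set switches and nature decides which detectors click, with at most one click per run. We show that their local and no-signaling behaviors form the stable set polytope and the clique-constrained polytope of a graph, and that the closure of their quantum behaviors is its Lov\'asz theta body. For $n$ detectors, one photon and Gaussian optics on at most $n^2$ routed modes suffice. Which graphs occur depends on the dimension $D$ of space. The largest ratio of quantum to local value in these games is $1$ for $D=1$. For $D=2$ it lies between $\Omega(n^{0.069})$ and $O(n^{1-\varepsilon})$ for some $\varepsilon>0$. For $D\ge3$ every graph occurs, and the ratio is $n^{1-o(1)}$ for infinitely many $n$. As a consequence, every violation of a non-contextuality inequality by projective measurements becomes a Bell violation in $3+1$ dimensions, with the same classical bound and an arbitrarily small loss in the quantum value.
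\end{abstract}

\section{Introduction}

The theorems of Bell \cite{Bell} and of Kochen and Specker \cite{KS} both rule out hidden variables that assign an outcome to each measurement regardless of what else is measured. They differ in what justifies this assumption. In a Bell test, relativity does. In a contextuality test, one has to trust that a device performs the same measurement in different contexts and does not disturb the others \cite{Guhne}.

Fourny's spacetime games \cite{Fourny2020,Fourny2024} make the difference visible. A quantum experiment is a game between observers and nature, and:
\begin{itemize}
\item hidden-variable models are mixed strategies of nature;
\item non-locality is described by games with perfect information, where each decision may depend on its whole past light cone;
\item contextuality is described by games with imperfect information, where nature is required to ignore part of that cone.
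\end{itemize}
In this picture, as in the sheaf-theoretic one \cite{AB}, non-locality is a special case of contextuality. We ask about the converse. Can the trust that imperfect information expresses be replaced by light cones, without giving up the quantum violation?

With the usual Bell scenarios, the known answers are partial. The pentagon inequality of Klyachko et al.\ (KCBS) \cite{KCBS} has classical bound $2$ and quantum bound $\sqrt5$, and the bipartite Bell inequalities with the same exclusivity graph stay below $\sqrt5$ \cite{Sadiq}. Cabello \cite{Cabello} converts any quantum contextuality into bipartite non-locality, but his method does not keep the gap of a state-dependent violation, and he suggests that no method can do so in general.

Spacetime games offer more than Bell scenarios, because one decision can lie in the past of some measurements and not of others. In this paper we show that this is enough, provided that space has three dimensions. We work with \emph{detection games}, in which nature's nodes are leaves with two outcomes, click and no click. We consider the \emph{exclusive} behaviors, which have at most one click per run. This is the spacetime form of the exclusivity-graph approach to contextuality \cite{CSW}.

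First, we determine the local and no-signaling exclusive behaviors of every such game, and the quantum ones up to closure (Theorem~\ref{thm:sets}). Quantum protocols may use separable Hilbert spaces of infinite dimension. The quantum bound is the Lov\'asz number of a graph attached to the game, and thus the value of a single semidefinite program.

Second, we show that these graphs feel the dimension of space (Theorems~\ref{thm:graphs} and~\ref{thm:ratio}). On a line, every exclusive no-signaling behavior is local. In the plane, the violation can grow as a power of the number of detectors, but the exponent is bounded away from $1$ and almost all graphs are impossible. In three dimensions every graph is possible, and the exponent reaches its largest conceivable value, $1$.

Third, we deduce the converse asked for above, up to an arbitrarily small loss, for flat scenarios and for the causal scenarios of \cite{Fourny2024} (Corollary~\ref{cor:convert}).

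\section{Background}

\subsection{Spacetime games with perfect information}

We recall the part of the framework of \cite{Fourny2020,Fourny2024} that we need. Payoffs play no role.

\begin{definition}[Spacetime game with perfect information]
A game is a finite directed acyclic graph. Each node $N$ has a player and a finite non-empty set $\chi(N)$ of actions. Each edge $(M,N)$ has a label $\sigma(M,N)\in\chi(M)$. A \emph{complete history} $z$ gives each node $N$ a value in $\chi(N)\cup\{\bot\}$ in such a way that
\[
z(N)\neq\bot \iff z(M)=\sigma(M,N)\text{ for every predecessor $M$ of $N$}.
\]
The node $N$ is then called \emph{active} in $z$. Every node is assumed to be active in some complete history. Two nodes \emph{co-occur} if they are active in the same one.
\end{definition}

If $N$ is active in $z$, then each ancestor $M$ of $N$ is active, and $z(M)$ is the label of the first edge of any path from $M$ to $N$. The restriction of $z$ to the ancestors of $N$ is therefore independent of $z$. We denote it by $\tau(N)$.

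\begin{lemma}\label{lem:helly}
A set of nodes is active in a common complete history if and only if their functions $\tau(N)$ agree pairwise on their common domains.
\end{lemma}

\begin{proof}
The condition is clearly necessary. If it holds, let $\tau$ be the union of these functions. Build $z$ in a topological order, giving each active node $M$ the action $\tau(M)$ if it is defined and any action otherwise. If $M$ is one of the given nodes or an ancestor of one, then $\tau$ assigns the required label to each predecessor of $M$. By induction, all these nodes are active.
\end{proof}

Hence nodes that co-occur pairwise can all be active together. Two nodes $N,N'$ that do not co-occur have a common ancestor on which $\tau(N)$ and $\tau(N')$ differ. We call it a \emph{conflict node} of the pair.

\subsection{Games in Minkowski spacetime}

Minkowski spacetime with $D$ dimensions of space is $\R\times\R^D$. We write $(t,r)\preceq(t',r')$ if $|r'-r|\le t'-t$. The \emph{cone} with apex $c$ is $J^+(c)=\{e: c\preceq e\}$.

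\begin{definition}[Placement]
A placement of a game in dimension $D$ gives each node a location in $\R\times\R^D$, subject to the following rule for distinct co-occurring nodes. If one is an ancestor of the other, it lies in the timelike past of the other. Otherwise the two are spacelike separated.
\end{definition}

Nodes that do not co-occur may be anywhere. For example, the two measurements available to one party in a Bell test may share a location. We use the same letter for a node and its location. The next lemma says in what sense information is perfect.

\begin{lemma}\label{lem:past}
In a placed game, let $x$ be a leaf and let $M\neq x$ be a node with $M\preceq x$. Then $z(M)$ is the same in all complete histories $z$ in which $x$ is active.
\end{lemma}

\begin{proof}
If $M$ co-occurs with $x$, it must be an ancestor of $x$, and $z(M)=\tau(x)(M)$. Otherwise $z(M)=\bot$.
\end{proof}

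\subsection{Exclusivity graphs}\label{sec:graphs}

Let $G$ be a graph on a finite set $X$, with adjacency written $x\sim y$. Three subsets of $\R^X$ are attached to it \cite{GLS}:
\begin{itemize}
\item $\STAB(G)$ is the convex hull of the indicator vectors of independent sets;
\item $\THB(G)$, the theta body, consists of the vectors $p_x=\langle u_x,\psi\rangle^2$, where $\psi$ and the $u_x$ are unit vectors of a real Euclidean space and $u_x\perp u_y$ whenever $x\sim y$;
\item $\QSTAB(G)$ consists of the $p\geq0$ that sum to at most $1$ on every clique.
\end{itemize}
They are compact and convex, and each is contained in the next. For weights $w\ge0$, the maxima of $w\cdot p$ over the first two are the independence number $\alpha(G,w)$ and the Lov\'asz number $\vartheta(G,w)$ \cite{Lovasz}. We omit $w$ when all weights are $1$, and we write $\omega(G)$ for the size of a largest clique. Cabello, Severini and Winter \cite{CSW} identified the three sets with the non-contextual, quantum and general probabilities of events that exclude one another along the edges of $G$.

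\begin{remark}\label{rem:theta}
Let $\Psi$ be a unit vector and $\Pi_x$ projectors on a Hilbert space, with $\Pi_x\Psi\perp\Pi_y\Psi$ whenever $x\sim y$. Then $(\|\Pi_x\Psi\|^2)_x\in\THB(G)$. Indeed, use the real part of the inner product, and take $\psi=\Psi$ and $u_x=\Pi_x\Psi/\|\Pi_x\Psi\|$. If $\Pi_x\Psi=0$, take for $u_x$ a unit vector in a new orthogonal direction.
\end{remark}

\subsection{Causal contextuality scenarios}\label{sec:scenarios}

A causal contextuality scenario \cite{ABS} has finitely many measurements with finite outcome sets, a cover by contexts, and a relation saying which sets of earlier outcomes enable a measurement. As in \cite{Fourny2024}, we assume that there are no cycles, that each measurement has a unique enabling set, and that each context contains the measurements that enable its members. In a flat scenario, every enabling set is empty.

A pure strategy of nature is a function $f$ that gives each measurement an outcome. For a context $C$, we form $h_C(f)$ by starting from the empty set and repeatedly adding $(y,f(y))$ for every $y\in C$ whose enabling set is already present. The pairs $(C,h)$ obtained in this way are the \emph{entries} of the scenario. For any entry, $h_C(f)=h$ holds exactly when $f$ extends $h$.

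A \emph{table} $e$ gives, for each context, a probability distribution on its entries. It is \emph{non-contextual} if it is induced by a distribution on pure strategies. It is \emph{quantum} if
\[
e(C,h)=\Big\|\prod_{(y,o)\in h}P_y^o\,\Psi\Big\|^2
\]
for a unit vector $\Psi$ and projective measurements $(P_y^o)_o$ that commute within each context, on a Hilbert space of any dimension. By normalization, every linear non-contextuality inequality can be written as $w\cdot e\le\beta$ with $w\ge0$.

\subsection{Three known results}

We use the following theorems without proof.
\begin{itemize}
\item[(K)] \emph{Van Kampen--Flores} \cite{Matousek}. Under any continuous map from the complete graph $K_5$ to the plane, the images of some two vertex-disjoint edges meet.
\item[(S)] \emph{Density theorem for semialgebraic relations} \cite{FGLNP,FPS}. For every semialgebraic set $R\subseteq(\R^m)^k$ and every $\epsilon>0$ there is $\delta>0$ with the following property. If $P_1,\dots,P_k\subset\R^m$ are finite and $R$ contains at least a fraction $\epsilon$ of $P_1\times\dots\times P_k$, then there are $P_i'\subseteq P_i$ with $|P_i'|\ge\delta|P_i|$ and $P_1'\times\dots\times P_k'\subseteq R$.
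\item[(F)] \emph{Feige} \cite{Feige}. There is a constant $b$ such that, for infinitely many $n$, some graph $G$ on $n$ vertices has $\vartheta(G)/\alpha(G)\ge n/2^{b\sqrt{\log n}}$.
\end{itemize}

\section{Results}

We first define detection games and compute their behaviors in terms of a graph. We then ask which graphs occur in each dimension, and finally return to contextuality scenarios. Table~\ref{tab:dictionary} summarizes the correspondence.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Detection games} & \textbf{Exclusivity graphs}\\
\midrule
A detector & An event\\
Two detectors that co-occur & Two exclusive events\\
The detectors active in one run & A clique\\
Exclusive local behaviors & $\STAB(G)$\\
Closure of the exclusive quantum behaviors & $\THB(G)$\\
Exclusive no-signaling behaviors & $\QSTAB(G)$\\
\bottomrule
\end{tabular}
\caption{The correspondence established in Theorem~\ref{thm:sets}.}
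\label{tab:dictionary}
\end{table}

\subsection{Detection games}

\subsubsection{Definition}

\begin{definition}[Detection game]
A detection game is a placed spacetime game with perfect information in which every node of nature is a leaf with the two actions $1$ (click) and $0$ (no click). Nature's nodes are the \emph{detectors} and form the set $X$. The other nodes, played by observers, are the \emph{switches}. The \emph{graph of the game} has vertex set $X$, with $x\sim y$ when $x$ and $y$ are distinct and co-occur.
\end{definition}

A \emph{setting} $s$ is the restriction of a complete history to the switches. It determines the set $X_s$ of active detectors. The members of $X_s$ are pairwise spacelike separated and form a clique. By Lemma~\ref{lem:helly}, every clique lies in some $X_s$.

\subsubsection{An example: the pentagon game}\label{sec:pentagon}

Put five detectors at time $0$ on the corners of a regular pentagon of side $1$. Put a switch at time $-0.6$ on the midpoint of each side. It has two actions, one for each end of its side, and an edge to each of these two detectors labeled accordingly. A detector is thus active when both of its switches point to it.

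A midpoint is at distance $0.5$ from the ends of its side and at distance more than $1$ from the other corners. The switches are simultaneous, and so are the detectors. This is therefore a placement in dimension $2$. Two detectors co-occur when they are joined by a diagonal, so the graph of the game is the five-cycle $C_5$.

\subsubsection{Behaviors}

\begin{definition}[Behavior]
A behavior gives, for each setting $s$, a probability distribution for the subset of $X_s$ that clicks. It is
\begin{itemize}
\item \emph{no-signaling} if the joint distribution of the outcomes of any set of detectors is the same in all settings that activate this set;
\item \emph{local} if it comes from a mixed strategy of nature, that is, from a random subset $I\subseteq X$, independent of $s$, such that $I\cap X_s$ clicks;
\item \emph{exclusive} if, in every setting, the probability of two or more clicks is $0$.
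\end{itemize}
\end{definition}

The word ``local'' has Bell's meaning. The outcome at $x$ may depend on a hidden variable and on every decision in the past light cone of $x$. By Lemma~\ref{lem:past}, these decisions are fixed as soon as $x$ is active. No assumption of non-contextuality is involved.

An exclusive no-signaling behavior is determined by the probabilities $p_x$ that $x$ clicks when it is active. We identify it with $p\in\R^X$.

\begin{definition}[Quantum protocol]
A quantum protocol consists of the following data.
\begin{itemize}
\item A finite set of \emph{stations} in spacetime, including the nodes of the game.
\item An acyclic set of directed \emph{wires}, each going from a station $M$ to a station $M'$ with $M\preceq M'$.
\item A separable Hilbert space for each station and each wire, and an initial unit vector $\Psi$ in their tensor product.
\item Unitaries for each station, acting on its own space and on its wires. A switch has one for each action and one for being inactive. A detector has one for being active and one for being inactive. Any other station has just one.
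\item A projector $R_x$ on the space of each detector $x$.
\end{itemize}
In a setting $s$, the corresponding unitaries are applied in a topological order of the wires. Each active detector $x$ then measures $R_x$, and clicks on outcome $1$.
\end{definition}

The choice of topological order is irrelevant, because stations not joined by a wire act on different tensor factors. By the usual dilations, the definition covers mixed states, intermediate measurements, and classical or quantum messages.

\subsection{The exclusive behaviors of a detection game}

\begin{theorem}\label{thm:sets}
Consider a detection game with $n$ detectors and graph $G$, placed in any dimension. Let $\mathsf L$, $\mathsf Q$ and $\mathsf{NS}$ be its sets of exclusive local, quantum and no-signaling behaviors. Then
\[
\mathsf L=\STAB(G),\qquad \mathsf{NS}=\QSTAB(G),\qquad \eta\,\THB(G)\subseteq\mathsf Q\subseteq\THB(G)\quad\text{for all }0<\eta<1.
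\]
In particular, $\sup_{p\in\mathsf Q}w\cdot p=\vartheta(G,w)$ for all $w\geq0$. The points of $\eta\,\THB(G)$ are obtained with at most $n^2$ bosonic modes, by protocols in which switches only forward modes.
\end{theorem}

The proof takes three lemmas.

\subsubsection{The upper bound}

\begin{lemma}\label{lem:upper}
The behavior of a quantum protocol is no-signaling. If it is exclusive, it lies in $\THB(G)$.
\end{lemma}

\begin{proof}
Fix a detector $x$ and a setting $s$ that activates it. Let $V_x$ be the ordered product of the unitaries at $x$ and at the stations from which $x$ can be reached along wires. All these stations satisfy $M\preceq x$. By Lemma~\ref{lem:past}, $V_x$ does not depend on $s$. Put $\Pi_x=V_x^\dagger R_xV_x$.

There is a topological order in which these stations come first. The total unitary is then $U_s=U'V_x$, where $U'$ does not act on the space of $x$. Hence
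\[
\Pi_x=U_s^\dagger R_xU_s\qquad\text{for every $s$ with }x\in X_s.
\]
So the projectors $\Pi_x$, $x\in X_s$, commute, and their joint distribution in the state $\Psi$ is the behavior in the setting $s$. This proves no-signaling. Exclusivity gives $\Pi_x\Pi_y\Psi=0$ for $x\sim y$, and Remark~\ref{rem:theta} applies.
\end{proof}

\subsubsection{Routing}

Let
\[
E=\{(x,y)\in X\times X: x\not\sim y\},
\]
which includes the pairs $(x,x)$. We use one bosonic mode for each element of $E$, so that the Hilbert space is $L^2(\R^E)$. Let $E_x\subseteq E$ be the set of pairs in which $x$ appears. If $x\sim y$, then $E_x$ and $E_y$ are disjoint.

\begin{lemma}\label{lem:routing}
Let $\Psi\in L^2(\R^E)$ be a unit vector and, for each $x$, let $R_x$ be a projector acting on the modes in $E_x$. There is a protocol whose behavior in each setting $s$ is the joint distribution of $(R_x)_{x\in X_s}$ in the state $\Psi$.
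\end{lemma}

\begin{proof}
The wires are the edges of the game. The mode $(x,x)$ starts at $x$. For distinct $x\not\sim y$, choose a conflict node $c$, a path from $c$ to $x$, and a path from $c$ to $y$. The modes $(x,y)$ and $(y,x)$ start at $c$. If $c$ takes the action $\tau(x)(c)$, it sends them along the path to $x$. If it takes the different action $\tau(y)(c)$, it sends them along the path to $y$. Active nodes on these paths pass them on. All these operations are swaps of tensor factors.

When $x$ is active, all its ancestors are active and act according to $\tau(x)$. So $x$ receives every mode in $E_x$, and it measures $R_x$.
\end{proof}

\subsubsection{One photon spread over the routed modes}

We now write a family of non-orthogonal optical modes in such a way that orthogonal ones are supported on disjoint sets of physical modes.

\begin{lemma}\label{lem:photon}
Let $p\in\THB(G)$ and $0<\eta<1$. There are a unit vector $\Psi\in L^2(\R^E)$ and projectors $R_x$ on the modes in $E_x$ such that $\|R_x\Psi\|^2=\eta p_x$ for all $x$, and $R_xR_y\Psi=0$ whenever $x\sim y$.
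\end{lemma}

\begin{proof}
Write $p_x=\langle u_x,\psi\rangle^2$ as in Section~\ref{sec:graphs}. Let $(e_x)$ be the standard basis of $\R^X$, and put
\[
u_x'=\sqrt\eta\,u_x\oplus\sqrt{1-\eta}\,e_x .
\]
The Gram matrix $g$ of these vectors is positive definite, has unit diagonal, and vanishes outside $E$. The vectors $f_x=g^{1/2}e_x\in\R^X$ have the same Gram matrix. Project $\psi\oplus0$ onto the span of the $u_x'$ and apply the isometry $u'_x\mapsto f_x$. This gives $\varphi\in\R^X$ with
\[
|\varphi|\le1,\qquad (f_x\cdot\varphi)^2=\eta p_x .
\]

Let $\xi=(\xi_{xy})$ be the coordinates of $\R^E$, and define the quadratures
\[
\hat Q_x=\sum_{y:(x,y)\in E}\xi_{xy},\qquad
\hat P_x=-i\sum_{y:(y,x)\in E}g_{yx}\frac{\partial}{\partial\xi_{yx}} .
\]
Both involve only the modes in $E_x$. To identify them, define linear maps $S:\R^E\to\R^X$ and $T:\R^X\to\R^E$ by
\[
(S\xi)_x=\sum_{y:(x,y)\in E}\xi_{xy},\qquad (Tv)_{xy}=g_{xy}v_y .
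\]
Since $g$ vanishes outside $E$, we have $ST=g$, which is invertible. Every $\xi$ can therefore be written uniquely as
\[
\xi=Tg^{-1/2}\zeta+\kappa,\qquad \zeta\in\R^X,\quad\kappa\in\ker S .
\]
After rescaling by the constant Jacobian, this change of coordinates is a unitary
\[
L^2(\R^E)\cong L^2(\R^X)\otimes L^2(\ker S).
\]
Now $\hat Q_x=(S\xi)_x=f_x\cdot\zeta$. Moreover $\hat P_x$ generates the translations along $Te_x=Tg^{-1/2}f_x$, so $\hat P_x=-if_x\cdot\nabla_\zeta$. In other words, $\hat Q_x$ and $\hat P_x$ are the quadratures of the mode $f_x$ of the Fock space $L^2(\R^X)$.

Let $R_x$ be the projector onto at least one photon in the mode $f_x$. It belongs to the von Neumann algebra generated by the exponentials of $\hat Q_x$ and $\hat P_x$, so it acts on the modes in $E_x$ only. Let $|0\rangle$ be the vacuum of $L^2(\R^X)$, let $a^\dagger(\varphi)$ be the creation operator, and let $\Xi$ be any Gaussian unit vector of $L^2(\ker S)$. Put
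\[
\Psi=\Big(a^\dagger(\varphi)+\sqrt{1-|\varphi|^2}\Big)|0\rangle\otimes\Xi .
\]
The first factor contains at most one photon. It is found in the mode $f_x$ with probability $(f_x\cdot\varphi)^2=\eta p_x$. If $x\sim y$, the modes $f_x$ and $f_y$ are orthogonal, so they are never both occupied.
\end{proof}

\begin{remark}
The state $\Psi$ is obtained from at most one photon by a Gaussian unitary. Each detector applies a Gaussian unitary to the modes that it receives, and then an on/off photon counter to one of them.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Every edge of $G$ is activated by some setting. Hence a mixed strategy is exclusive exactly when $I$ is almost surely independent, which gives $\mathsf L=\STAB(G)$. A vector $p\ge0$ defines an exclusive no-signaling behavior exactly when it sums to at most $1$ on each $X_s$. These sets are cliques and contain all cliques, so $\mathsf{NS}=\QSTAB(G)$. Lemma~\ref{lem:upper} gives $\mathsf Q\subseteq\THB(G)$. Lemmas~\ref{lem:routing} and~\ref{lem:photon} give $\eta\,\THB(G)\subseteq\mathsf Q$, with $|E|\le n^2$ modes.
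\end{proof}

\begin{remark}\label{rem:robust}
Exclusivity does not have to be taken on trust. Let $p_{xy}$ be the probability that $x$ and $y$ both click when both are active. Every local behavior, exclusive or not, satisfies the Bell inequality
\[
\sum_x w_xp_x-\sum_{\{x,y\}:\,x\sim y}\min(w_x,w_y)\,p_{xy}\le\alpha(G,w).
\]
To see this for a pure strategy $I$, delete from $I$ a lightest endpoint of each edge inside $I$. What remains is independent.
\end{remark}

\subsection{The dimension of space}

Let $\mathfrak G_D$ be the class of graphs of detection games placed in dimension $D$. It is closed under taking induced subgraphs, since detectors can be deleted. Let $\rho_D(n)$ be the supremum of
\[
\frac{\sup_{p\in\mathsf Q}w\cdot p}{\max_{p\in\mathsf L}w\cdot p}
\]
over all detection games in dimension $D$ with at most $n$ detectors and all non-zero $w\ge0$. Trivially, $1\le\rho_D(n)\le n$.

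A \emph{pure pair} in a graph consists of two disjoint non-empty vertex sets with either all edges or no edges between them. The \emph{lexicographic product} $G[H]$ has vertices $(x,y)$, and $(x,y)\sim(x',y')$ when $x\sim x'$, or when $x=x'$ and $y\sim y'$. The aim of this subsection is to prove two theorems.

\begin{theorem}\label{thm:graphs}
\leavevmode
\begin{enumerate}
\item Every graph in $\mathfrak G_1$ is the comparability graph of a partial order.
\item $\mathfrak G_2$ contains all lexicographic powers of $C_5$. There is $\gamma>0$ such that every graph in $\mathfrak G_2$ with $n\ge2$ vertices has a pure pair with both sets of size at least $\gamma n$. In particular, the fraction of graphs on $n$ labeled vertices that belong to $\mathfrak G_2$ tends to $0$.
\item For $D\ge3$, $\mathfrak G_D$ contains all finite graphs.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ratio}
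There are constants $\varepsilon,b>0$ such that:
\begin{enumerate}
\item $\rho_1(n)=1$ for all $n$;
\item $\frac{2}{\sqrt5}\,n^{\log_5(\sqrt5/2)}\le\rho_2(n)\le3n^{1-\varepsilon}$ for all $n$, where $\log_5(\sqrt5/2)=0.0693\ldots$;
\item $\rho_D(n)\ge n/2^{b\sqrt{\log n}}$ for all $D\ge3$ and infinitely many $n$.
\end{enumerate}
The upper bounds in 1 and 2 remain true if $\mathsf Q$ is replaced by $\mathsf{NS}$.
\end{theorem}

\subsubsection{Cones separate the detectors that do not co-occur}

All our restrictions on $\mathfrak G_D$ come from one lemma.

\begin{lemma}\label{lem:cone}
Let $x\not\sim y$ be distinct detectors of a detection game. There is a cone containing $x$ and $y$ such that no path of $G$ from $x$ to $y$ has all its vertices in this cone.
\end{lemma}

\begin{proof}
Take $J^+(c)$, where $c$ is a conflict node of $x$ and $y$. To each detector $v$ in this cone, attach the value of $z(c)$ in the complete histories that activate $v$. It is well defined by Lemma~\ref{lem:past}. Adjacent detectors are active in a common history, so they get the same value. The values of $x$ and $y$ differ.
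\end{proof}

\subsubsection{One dimension}

\begin{lemma}\label{lem:one}
Every $G\in\mathfrak G_1$ is a comparability graph, and $\QSTAB(G)=\STAB(G)$.
\end{lemma}

\begin{proof}
In the coordinates $(t-r,t+r)$, the relation $\preceq$ is the product order. Adjacent detectors are spacelike separated, so one lies to the left of the other: it has the larger first coordinate and the smaller second coordinate. Write $x<y$ if $x\sim y$ and $x$ lies to the left of $y$.

Suppose that $x<y<v$. The first coordinate of $y$ exceeds that of $v$, and its second coordinate exceeds that of $x$. So every cone containing $x$ and $v$ contains the path $x,y,v$. By Lemma~\ref{lem:cone}, $x\sim v$, and hence $x<v$. Thus $<$ is a partial order with comparability graph $G$.

The second claim is a standard property of such graphs \cite{Stanley}, which here gives an explicit local model. Let $p\in\QSTAB(G)$, and let $m_x$ be the largest $p$-weight of a chain strictly below $x$. Then $m_x+p_x\le1$, and $m_x+p_x\le m_y$ for $x<y$. Draw $\lambda$ uniformly from $[0,1)$, and let $x$ click when $m_x\le\lambda<m_x+p_x$. The set of these $x$ is independent and contains each $x$ with probability $p_x$.
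\end{proof}

\subsubsection{Three dimensions}

\begin{lemma}\label{lem:three}
Every finite graph $G$ belongs to $\mathfrak G_3$, through a game whose switches are binary and pairwise spacelike separated.
\end{lemma}

\begin{proof}
Let the detectors be $1,\dots,n$. For each pair of distinct non-adjacent vertices $i,j$, add a switch with actions $i$ and $j$, an edge to $i$ labeled $i$, and an edge to $j$ labeled $j$. By Lemma~\ref{lem:helly}, two detectors co-occur exactly when they share no switch. So the graph of this game is $G$.

Place detector $k$ at time $0$ and position $r_k=(k,k^2,k^3)$. Fix $i\neq j$, put $u=i+j$ and $v=ij$, and consider the polynomial
\[
F(k)=(k-i)^2(k-j)^2\big((k+u)^2+1+2u^2-2v\big).
\]
It vanishes at $i$ and $j$ and is positive elsewhere, because $u^2\ge v$. Its coefficients of $k^6$, $k^5$ and $k^4$ are $1$, $0$ and $1$. For $c\in\R^3$,
\[
|r_k-c|^2=k^6+k^4-2c_3k^3+(1-2c_2)k^2-2c_1k+|c|^2 .
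\]
We can thus choose $c$ such that $|r_k-c|^2-F(k)$ does not depend on $k$. For a suitable radius $t$, the points $r_i$ and $r_j$ then lie strictly inside the ball of center $c$ and radius $t$, and all other $r_k$ lie strictly outside. Place the switch of $\{i,j\}$ at $(-t,c)$. It is in the timelike past of $i$ and $j$, and spacelike separated from the other detectors.

If two different switches satisfied $M\preceq M'$, the cone of $M$ would contain both detectors of $M'$, which it does not. So the switches are pairwise spacelike separated.
\end{proof}

\subsubsection{Two dimensions: nested pentagons}

\begin{lemma}\label{lem:product}
If $G,H\in\mathfrak G_D$, then $G[H]\in\mathfrak G_D$.
\end{lemma}

\begin{proof}
Take placed games for $G$ and $H$. Replace each detector $x$ of the first by a copy of the second. Replace each edge into $x$ by edges with the same label into all roots of that copy. The copy is then played exactly when $x$ would have been active. Nodes in the copies of $x\neq x'$ co-occur exactly when $x\sim x'$, and co-occurrence inside a copy is unchanged. So the new graph is $G[H]$.

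Dilations and translations preserve causal relations, so we may shrink the copy of $x$ into an arbitrarily small neighborhood of $x$. Towards the nodes outside it, each node of this copy has the same ancestry and co-occurrence relations as $x$ had. Timelike and spacelike separation are open conditions, so small enough copies give a placement.
\end{proof}

\subsubsection{Two dimensions: the obstruction}

In Lemma~\ref{lem:three}, every pair of detectors has a cone of its own. In the plane, this already fails for five points.

\begin{lemma}\label{lem:cross}
Let $c\preceq e$ and $c'\preceq e'$. If the projections to space of the segments $[c,e]$ and $[c',e']$ meet, then $c\preceq e'$ or $c'\preceq e$.
\end{lemma}

\begin{proof}
Take $m\in[c,e]$ and $m'\in[c',e']$ with the same position in space. If $m$ is not later than $m'$, then $c\preceq m\preceq m'\preceq e'$. The other case is symmetric.
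\end{proof}

\begin{lemma}\label{lem:five}
For any $e_1,\dots,e_5\in\R\times\R^2$, there are $i\neq j$ such that every cone containing $e_i$ and $e_j$ also contains some $e_k$ with $k\notin\{i,j\}$.
\end{lemma}

\begin{proof}
Suppose instead that each pair $\{i,j\}$ has an apex $c_{ij}$ whose cone contains $e_k$ exactly for $k\in\{i,j\}$. Draw the edge $ij$ of $K_5$ as the projection to space of $[e_i,c_{ij}]\cup[c_{ij},e_j]$. By (K), two vertex-disjoint edges meet. By Lemma~\ref{lem:cross}, the cone of one of them contains an endpoint of the other, a contradiction.
\end{proof}

We next pass from five points to five large sets.

\begin{lemma}\label{lem:sets}
There is $0<\delta\le1$ such that every detection game in dimension $2$ with $n\ge5$ detectors has five disjoint sets of detectors $A,B,M_1,M_2,M_3$, each of size at least $\delta n$, with the following property: every cone that meets both $A$ and $B$ contains one of $M_1,M_2,M_3$ entirely.
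\end{lemma}

\begin{proof}
For $i<j$, let $R_{ij}$ be the set of $5$-tuples of points of spacetime for which the pair $i,j$ satisfies the conclusion of Lemma~\ref{lem:five}. It is defined by a first-order formula over the reals, so it is semialgebraic by the Tarski--Seidenberg theorem. The ten sets $R_{ij}$ cover all $5$-tuples.

Choose five disjoint sets $P_1,\dots,P_5$ of detectors, each of size $\lfloor n/5\rfloor\ge n/9$. To tell apart detectors at the same location, give each one a serial number as an extra coordinate that the $R_{ij}$ ignore. Some $R_{ij}$ contains at least a tenth of $P_1\times\dots\times P_5$. By (S), it contains a product $P'_1\times\dots\times P'_5$ with $|P_k'|\ge\delta n$, for an absolute constant $\delta$. Put $A=P'_i$ and $B=P'_j$, and let $M_1,M_2,M_3$ be the other three factors.

Suppose that a cone contains $x\in A$ and $y\in B$ but misses a member of each $M_k$. These five detectors form a tuple of the product that is not in $R_{ij}$, which is impossible.
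\end{proof}

\begin{lemma}\label{lem:pure}
With $\gamma=\delta/6$, every $G\in\mathfrak G_2$ on $n\ge2$ vertices has a pure pair with both sets of size at least $\gamma n$.
\end{lemma}

\begin{proof}
For $n<5$, any two vertices will do. Otherwise take the sets of Lemma~\ref{lem:sets}.

Suppose first that, for some $k$, every connected component of the subgraph induced on $M_k$ has at most $|M_k|/2$ vertices. Then some union of components has between $|M_k|/4$ and $|M_k|/2$ vertices: take one component of size at least $|M_k|/4$ if there is one, and otherwise add components one at a time. This union and its complement in $M_k$ form the required pair.

We may thus assume that each $M_k$ contains a connected set $K_k$ of more than $\delta n/2$ vertices. If, for some $k$, at least a sixth of $A$ or a sixth of $B$ has no neighbor in $K_k$, then these vertices and $K_k$ form the required pair.

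Otherwise, let $A'\subseteq A$ and $B'\subseteq B$ consist of the vertices that have a neighbor in each of $K_1,K_2,K_3$. Both sets have size at least $\delta n/2$. Let $x\in A'$ and $y\in B'$. Every cone containing $x$ and $y$ contains some $K_k$, and hence a path from $x$ to $y$. By Lemma~\ref{lem:cone}, $x\sim y$. So all edges between $A'$ and $B'$ are present.
\end{proof}

\begin{lemma}\label{lem:two}
There is $\varepsilon>0$ such that $w\cdot p\le3n^{1-\varepsilon}\alpha(G,w)$ for every $G\in\mathfrak G_2$ on $n$ vertices, every $p\in\QSTAB(G)$ and every $w\ge0$.
\end{lemma}

\begin{proof}
Define $a\in(0,1)$ by $2\gamma^a=1$. We claim that
\begin{equation}\label{eq:eh}
\alpha(H)\,\omega(H)\ge m^a\qquad\text{for every $H\in\mathfrak G_2$ on $m\ge1$ vertices.}
\end{equation}
This is the usual passage from pure pairs to the Erd\H{o}s--Hajnal property \cite{APPRS}. The case $m=1$ is clear. For $m\geq 2$, let $H_1$ and $H_2$ be the subgraphs induced on the pair given by Lemma~\ref{lem:pure}. One of the two quantities $\alpha(H)$ and $\omega(H)$ is at least the sum of its values on $H_1$ and $H_2$, and the other is at least their maximum. By induction,
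\[
\alpha(H)\omega(H)\ge\alpha(H_1)\omega(H_1)+\alpha(H_2)\omega(H_2)\ge2(\gamma m)^a=m^a .
\]

Each weight $w_x$ is at most $\alpha(G,w)$. So the vertices with $p_x\le n^{-a/2}$ contribute at most $n^{1-a/2}\alpha(G,w)$ to $w\cdot p$. Let $Y$ be the set of the other vertices. Since $p\in\QSTAB(G)$, every clique in $Y$ has fewer than $n^{a/2}$ vertices. By \eqref{eq:eh}, every subset of $Y$ of size at least $n^{3/4}$ contains an independent set of size at least $n^{a/4}$. Remove such sets as long as possible, and treat the remaining vertices one by one. This covers $Y$ with at most $n^{1-a/4}+n^{3/4}$ independent sets, each contributing at most $\alpha(G,w)$. The lemma follows with $\varepsilon=a/4$.
\end{proof}

The two theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Part 1 is Lemma~\ref{lem:one}. Part 3 is Lemma~\ref{lem:three}, since a placement in dimension $3$ is also one in any higher dimension. The first two claims of part 2 follow from the pentagon game and Lemmas~\ref{lem:product} and~\ref{lem:pure}. Finally, a uniformly random graph has a pure pair with both sets of size at least $\gamma n$ with probability at most $3^n\cdot2^{1-\gamma^2n^2}$, which tends to $0$.
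\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
By Theorem~\ref{thm:sets}, $\rho_D(n)$ is the supremum of $\vartheta(G,w)/\alpha(G,w)$ over non-zero $w\geq0$ and $G\in\mathfrak G_D$ with at most $n$ vertices. The upper bounds, also for $\mathsf{NS}$, are Lemmas~\ref{lem:one} and~\ref{lem:two}. Part 3 follows from (F) and Theorem~\ref{thm:graphs}.

For the lower bound in part 2, let $G_k$ be the $k$-th lexicographic power of $C_5$, with $k=\lfloor\log_5n\rfloor$. An independent set of $C_5[H]$ meets at most two copies of $H$, so $\alpha(G_k)\le2^k$. Lov\'asz's umbrella \cite{Lovasz} gives unit vectors $u_1,\dots,u_5,\psi\in\R^3$, with the $u_i$ orthogonal along the edges of $C_5$ and $\langle u_i,\psi\rangle^2=1/\sqrt5$. Adjacent vertices of $G_k$ are adjacent in some coordinate. Hence the vectors $u_{i_1}\otimes\dots\otimes u_{i_k}$ and $\psi^{\otimes k}$ show that $\vartheta(G_k)\ge5^{k/2}$. The ratio is at least $(\sqrt5/2)^k$, and $k>\log_5n-1$.
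\end{proof}

\subsection{Contextuality as non-locality}

\begin{corollary}\label{cor:convert}
For every flat or causal contextuality scenario as in Section~\ref{sec:scenarios}, there is a detection game in dimension $3$, with one detector per entry, such that:
\begin{enumerate}
\item a table, read as a vector of click probabilities, belongs to $\mathsf L$ if and only if it is non-contextual;
\item for every $w\ge0$, the maximum of $w\cdot p$ over $\mathsf L$ equals its maximum over non-contextual tables;
\item $\eta e\in\mathsf Q$ for every quantum table $e$ and every $0<\eta<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Join two entries $(C,h)$ and $(C',h')$ when $h$ and $h'$ give different outcomes to some measurement. Take the game of Lemma~\ref{lem:three} for this graph $G$, and apply Theorem~\ref{thm:sets}.

A set of entries is independent exactly when a single pure strategy extends all of them. Hence every non-contextual table lies in $\STAB(G)$, and every point of $\STAB(G)$ is dominated coordinatewise by a non-contextual table. This proves 2. It also proves 1, because a table dominated by another table is equal to it.

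For a quantum table, the projectors $\prod_{(y,o)\in h}P_y^o$ of adjacent entries are orthogonal. By Remark~\ref{rem:theta}, $e\in\THB(G)$, which proves 3.
\end{proof}

So if a quantum table violates a non-contextuality inequality $w\cdot e\le\beta$, the game has a Bell inequality with the same bound $\beta$, in the form of Remark~\ref{rem:robust}, and quantum protocols that give it a value arbitrarily close to $w\cdot e$.

\section{Discussion}

\subsection{The KCBS inequality as a Bell inequality}

In the pentagon game, every local behavior satisfies
\[
\sum_xp_x-\sum_{\{x,y\}:\,x\sim y}p_{xy}\le2 .
\]
A protocol on $15$ modes gives the value $\eta\sqrt5$ for any $\eta<1$. This is the KCBS inequality itself, with its five measurements and five contexts. The two measurements of a context are spacelike separated, and neither can learn which context it belongs to. By Lemma~\ref{lem:one}, no detection game on a line has this graph. This does not conflict with the usual Bell tests on a line, which rely on coincident clicks.

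\subsection{A small graph that needs three dimensions}

Let the complement of $G$ be $K_5$ with every edge subdivided once, so that $G$ has $15$ vertices. Then $G\notin\mathfrak G_2$. Indeed, for each non-adjacent pair $x,y$, take the apex $c$ given by Lemma~\ref{lem:cone}. No detector in $J^+(c)$ is adjacent to both $x$ and $y$. The projections of the broken lines $[x,c]\cup[c,y]$ form a drawing of $K_5$. By (K) and Lemma~\ref{lem:cross}, the cone of a pair on one subdivided edge contains a detector of a vertex-disjoint subdivided edge. That detector is adjacent in $G$ to both members of the pair, a contradiction.

\subsection{Detection efficiency}

If each click is registered with probability $\eta$, an exclusive behavior $p$ becomes $\eta p$. The polytope $\STAB(G)$ consists of the $p\geq0$ with $w\cdot p\le\alpha(G,w)$ for all $w\geq0$. Therefore $1/\rho_D(n)$ is the largest efficiency at which a mixed strategy of nature explains every exclusive quantum behavior with $n$ detectors. This quantifies, for detection games, the incompatibility between Nashian game theory and quantum physics argued by Baczyk and Fourny \cite{BF}. In three dimensions the incompatibility survives, for infinitely many $n$, down to an efficiency $n^{-1+o(1)}$. In the plane it disappears at $n^{-1+\varepsilon}/3$, in any no-signaling theory.

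\subsection{Almost quantum correlations}

The game of Corollary~\ref{cor:convert} keeps the classical bound and approaches the value of every quantum table, but its own quantum bound can be higher than that of the scenario. For a Bell scenario, the tables in $\THB(G)$ are the almost quantum correlations \cite{AFLS,NGHA}, some of which have no quantum model in that scenario. By Theorem~\ref{thm:sets}, all of them are limits of click probabilities of ordinary quantum protocols in a game whose local tables are exactly the Bell-local ones.

\section{Related work}

Spacetime games are due to Fourny \cite{Fourny2020}. Their relation to causal contextuality scenarios \cite{ABS}, and the reading of perfect information as non-locality from which we start, are in \cite{Fourny2024}. The role of $\STAB$, $\THB$ and $\QSTAB$ in contextuality is due to Cabello, Severini and Winter \cite{CSW}, and Remark~\ref{rem:robust} adapts a form of their inequalities used in \cite{Cabello}. Amaral, Terra Cunha and Cabello \cite{ATC} applied Feige's graphs to contextuality. What Theorem~\ref{thm:sets} adds is that the theta body can be filled, up to closure, by spacelike separated measurements that know their whole past.

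The closest conversion of contextuality into non-locality is Cabello's \cite{Cabello}, which first enlarges the measurements to a state-independent set. It produces an ordinary bipartite test, which ours does not, so our result is compatible with his expectation in that setting. Wright and Farkas \cite{WF} relate Bell scenarios to Spekkens's notion of contextuality.

Placing one system on each conflicting pair is an idea with several precedents. Heunen, Fritz and Reyes \cite{HFR} use it to realize any joint measurability graph, without prescribing the probabilities. Hayden and May \cite{HM} use it to summon a quantum state in spacetime, and Hayden, Nezami, Salton and Sanders \cite{HNSS} give a continuous-variable version close in spirit to Lemma~\ref{lem:photon}. In summoning, one state has to be delivered to one place. Here, many detectors measure parts of a non-orthogonal family of modes at once. Switches that forward quantum systems also appear in routed Bell tests \cite{LPP}.

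Dolev \cite{Dolev} showed that the feasibility of a relativistic quantum task depends only on the causal relations between its inputs and outputs. Theorem~\ref{thm:graphs} addresses the complementary question of what the available causal relations allow in each dimension. The geometric fact behind Lemma~\ref{lem:three}, that the Delaunay graph of points in $\R^3$ can be complete, is classical \cite{EK}. The use of (S) to find pure pairs follows the method of \cite{APPRS}. Our graphs are not given by a semialgebraic relation between the detectors, and Lemmas~\ref{lem:cone} and~\ref{lem:five} take the place of that hypothesis.

\section{Conclusion and future work}

For exclusivity graphs, imperfect information can be traded for geometry. In three dimensions of space, every graph is a Bell test with the same classical bound and, as a supremum, the same quantum bound. In two dimensions almost no graph is the graph of a detection game, and in one dimension no detection game has a non-local exclusive no-signaling behavior.

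Three questions remain. Our constant $\varepsilon$ is not explicit, and we do not know the true growth exponent of $\rho_2(n)$. Lemma~\ref{lem:photon} needs an invertible Gram matrix, and we have not decided whether the whole boundary of the theta body is attained. Finally, with independent uniform choices, a detector with $k$ switches in the game of Lemma~\ref{lem:three} is active in only a fraction $2^{-k}$ of the runs. This is harmless for the pentagon, but experiments on large graphs would call for more economical games.

\end{document}
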